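# Recovering a Long-Lag Autoregressive Network From a Single Spike Train in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for sparse autoregressive (AR) network models usually assume that every variable is recorded. This article treats the opposite extreme: one coordinate of an $N$-variate Bernoulli AR($p$) process is recorded, and the other $N-1$ are hidden. We show that long lags make the whole model learnable. Suppose that in-degrees are bounded, that each hidden variable has three edge-disjoint paths of length $O(\log N)$ to the recorded one, and that the lags are drawn from $[2p/3,p]$, with $p$ a large enough power of $N$. Then one recording of length $O(p\log N)$, started from rest, yields the exact graph and every weight to accuracy $1/N$ in polynomial time. The graph need not be random or tree-like, the coupling need not be weak, and no mixing condition is used. From an arbitrary initial history, and under a related connectivity condition, stimulating the recorded variable yields the graph up to reversal. Long lags are necessary: if $p=N^{o(1)}$, no recording of polynomial length suffices.**

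***Index Terms*—Autoregressive processes, hidden variables, long-term memory, network reconstruction, partial observability.**

## I. Introduction

We study a binary time series $\boldsymbol x^t=(x_i^t)\in\{0,1\}^N$ whose coordinates are conditionally independent given the past, with

$$\mathbb P(x_i^t=1\mid \text{past})=f\big(\nu_i+\langle\Theta_i^*,\mathbf X^{t-1}\rangle\big),\qquad t\ge1. \tag{1}$$

Here $f$ is the logistic function, $\mathbf X^{t-1}=[\boldsymbol x^{t-1}\cdots\boldsymbol x^{t-p}]$, and each $\Theta_i^*\in\mathbb R^{N\times p}$ is sparse. This is the Bernoulli model of Pandit *et al.* [1], with biases $\nu_i$. In neural modeling, a nonzero entry $\Theta^*_{ij\ell}$ is a synapse from neuron $j$ to neuron $i$ with delay $\ell$.

Experiments record only a small part of a circuit, and [1] closes by asking about estimation and control when only a function $g(\boldsymbol x^t)$ is observed. We take $g(\boldsymbol x^t)=x_1^t$. The data are then one bit per time step, and almost every synapse joins two neurons that are never seen. Can $\Theta^*$ still be estimated efficiently?

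### A. Key Contributions

Theorem 1 shows that it can. For a network started from rest, it recovers the number of neurons, the exact graph and all weights from the spike train of neuron 1. The weights may have either sign and any constant size. The graph needs bounded in-degree and three short edge-disjoint paths from each neuron to neuron 1. The lags must be comparable in size and satisfy a separation condition, which random lags do.

The proof rests on two consequences of separation. First, all directed walks with the same total lag use the same edges. Their contributions have the same sign and cannot cancel, however strong the feedback. Second, early in the recording, edge-disjoint paths carry *exactly* conditionally independent measurements of a hidden spike. These reach neuron 1 at different times, so one electrode does the work of three.

Theorem 2 removes the assumption of rest, for graph recovery, when neuron 1 can be stimulated. Theorem 3 shows that recovery from a recording of polynomial length requires $p\ge N^{\Omega(1)}$. Thus a large lag, which is the main obstacle in [1], is what makes the partially observed problem tractable.

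### B. Previous Work

Fully observed discrete AR models are analyzed in [1]–[3]. With hidden variables, most results recover connections among the recorded nodes [4]–[6].

Results that reach the hidden part need special structure and many recorded nodes. Salehkaleybar *et al.* [7] recover hidden directed trees in linear AR models. Anandkumar and Valluvan [8] learn latent graphical models with large girth and correlation decay. Anandkumar *et al.* [9] approximate sparse random graphs from delays among about $N^{5/6}$ participants, and show that about $\sqrt N$ are necessary in their setting. The input–output maps of certain deterministic neural networks determine their weights [10], [11], but those are uniqueness theorems without sample bounds.

Several of our ingredients are borrowed. Labeling walks by incommensurate edge lengths comes from the inverse spectral theory of quantum graphs [12], [13], which concerns linear waves on undirected graphs and exact spectral data. Identifying a binary variable from three independent views is classical [14], [15]. Lemma 3 is a variant of Pym's linkage theorem [16]. The lower bound uses backward exploration as in [17] and a one-dimensional cluster expansion, cf. [18].

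Section II sets up the model and Section III states the results. Sections IV–VI prove Theorem 1, Sections VII and VIII prove Theorems 2 and 3, and Section IX lists open questions.

*Notation:* We write $[N]=\{1,\dots,N\}$. Logarithms are natural. The symbol $\mathrm{do}(x_z=c)$ means that the update rule of $x_z$ is replaced by the constant $c$.

## II. Models and Methods

### A. Network Interpretation

Let $N\ge2$, and let $G$ be the directed multigraph with one edge $e:j\to i$ for each nonzero entry $\Theta^*_{ij\ell}$. This edge has weight $\theta_e=\Theta^*_{ij\ell}$ and lag $\ell_e=\ell$.

A *route* is a directed walk ending at neuron 1, possibly the empty walk at 1. It is *simple* if it repeats no neuron. For a route $W$, let $[W]$ be the vector counting how often each edge is used, and let $\sigma(W)$ be the product of the signs of the weights along $W$. For an integer vector $X$ indexed by edges, put $\ell(X)=\sum_eX_e\ell_e$, and write $\ell(W)=\ell([W])$. The net outflow of $[W]$ at the neurons determines where $W$ starts.

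Let $\mathcal L_v$ be the set of total lags of routes from $v$, and let $\mathcal L=\bigcup_v\mathcal L_v$.

### B. Sites and Cones

A *site* is a pair $z=(i,t)$, with value $x_z=x_i^t$. Its parents are the sites $(j,t-\ell_e)$ for $e:j\to i$. A site is *live* if $t\ge1$. The process starts *from rest* if all other sites have value 0.

We realize (1) with independent uniform noise variables $\omega_z\in[0,1]$, setting $x_z=1$ when $\omega_z$ is at most the probability in (1). The *cone* $\mathcal C(t)$ is the set of live sites with a directed path to $(1,t)$, including $(1,t)$ itself. For a fixed initial history, $x_1^t$ is a function of the noise in $\mathcal C(t)$.

For a live site $z=(v,t)$ and a route $W$ from $v$, define the *view* $Y(z,W)=x_1^{t+\ell(W)}$ and the *effect*

$$a(z,W)=\mathbb E[Y(z,W)\mid\mathrm{do}(x_z=1)]-\mathbb E[Y(z,W)\mid\mathrm{do}(x_z=0)].$$

### C. Estimation From Windowed Moments

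For a window length $b$, the estimator uses only the averages

$$\widehat m(t_1,\dots,t_j)=\frac1b\sum_{k=1}^b\prod_{i=1}^jx_1^{t_i+k},\qquad j\le3. \tag{2}$$

Jumps of the firing rate locate $\mathcal L$. Covariances sort $\mathcal L$ into the sets $\mathcal L_v$. Translations between these sets give the edges, and third moments give the weights. Section IV specifies each step.

## III. Main Results

Fix constants $s\ge3$ and $B,\theta_{\min}>0$. For an integer $D\ge1$, set

$$n=14Dp,\qquad r=21D,\qquad M=s^{r+1}.$$

We assume the following.

**(A1)** $G$ has no self-loops and has in-degrees at most $s$. Every edge has $|\theta_e|\ge\theta_{\min}$, and every neuron has $|\nu_i|+\sum_{j,\ell}|\Theta^*_{ij\ell}|\le B$.

**(A2)** Each neuron $v\ne1$ has three pairwise edge-disjoint simple routes of at most $D$ edges. For $v=1$ we use the empty route three times.

**(A3)** All lags lie in $[2p/3,p]$ and are *$\Lambda$-separated*. This means that $|\ell(X)|\ge\Lambda$ whenever $X\ne0$ is a signed sum of at most eight vectors $[W]$, with repetitions allowed, of routes having at most $r$ edges.

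There are at most $M$ routes with at most $r$ edges, and they include every route of total lag at most $n$.

**Theorem 1.** *There is a constant $K=K(s,B,\theta_{\min})$ with the following property. Assume (A1)–(A3), start the process from rest, and let $\xi\in(0,1)$ satisfy*

$$\Lambda\ge K^D\xi^{-2}\log n. \tag{3}$$

*An algorithm that is given $x_1^1,\dots,x_1^n$ and $(s,B,\theta_{\min},D,p,\Lambda,\xi)$ runs in time polynomial in $n$. With probability at least $1-1/n$ it returns, up to a relabeling of the hidden neurons:*

1. *the number $N$ and the graph $G$, exactly;*
2. *every weight and every bias, with error at most $\xi$;*
3. *lags $\widehat\ell_e=\ell_e+\phi_j-\phi_i$ for $e:j\to i$, where $\phi_1=0$ and all $|\phi_i|\le\Lambda/200$.*

### A. Remarks on Theorem 1

a) *Coupling strength:* The constant $B$ is arbitrary. The spectral density and contraction conditions of [1] have no counterpart here.

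b) *Connectivity:* The recovery of $G$ uses only two edge-disjoint routes per neuron, and one is not enough. Let neuron 1 have parents 2 and 3, and let neuron 4 feed either 2 or 3, with the same total lag to neuron 1. In both networks the cones are disjoint, so the recorded spikes are independent. The firing rates can differ only in their final jump. This jump is continuous and strictly monotone in the weight leaving neuron 4, and vanishes with it. Suitable nonzero weights therefore give identical laws.

c) *Scaling with $D$:* The recording length must be exponential in the depth of the network. Suppose that all $|\theta_e|\le\beta$, and change the bias of a neuron at distance $D$ from neuron 1. With the noise held fixed, $x_1^t$ can change only if $D$ consecutive sites leading to $(1,t)$ satisfy $|\omega_{(i,t')}-f(\nu_i)|\le s\beta/4$. The two recordings are thus within $n(s^2\beta/2)^D$ in total variation.

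### B. Special Cases

**Lemma 1.** *Suppose that in- and out-degrees are bounded, and that every nonempty proper $S\subset[N]$ has at least $\max\{3,c\min(|S|,N-|S|)\}$ outgoing edges, for a constant $c>0$. Then (A2) holds with $D=O(\log N)$.*

*Proof:* Send three units of flow from $v$ to 1 along shortest augmenting paths, with unit capacities. Before each augmentation, every cut has lost at most two units of residual capacity, so it retains at least a third. Forward and backward balls in the residual graph therefore grow geometrically until they exceed $N/2$. Each augmenting path has $O(\log N)$ edges, and the final flow contains the required routes. ∎

**Corollary 1.** *Let the graph and weights satisfy (A1) and (A2) with $D\le C_0\log N$. There is $C=C(C_0,s,B,\theta_{\min})$ such that the following holds. If $p\ge N^C$ and the lags are independent and uniform on the integers in $[2p/3,p]$, then the conclusions of Theorem 1 hold with $\xi=1/N$ and $n=O(p\log N)$, with probability $1-O(1/N)$.*

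*Proof:* Take $\Lambda=K^DN^2\log n$. Given $X\ne0$, condition on all lags except one with $X_e\ne0$. This gives $\mathbb P(|\ell(X)|<\Lambda)=O(\Lambda/p)$. Assumption (A3) involves at most $(2M+1)^8=N^{O(1)}$ vectors. ∎

### C. Arbitrary Initial Histories

Add a term $\theta_0u^t$ to the argument of $f$ for neuron 1, where the $u^t$ are known independent fair bits. We count $\theta_0\ge\theta_{\min}$ in the bound $B$, and replace (A2) by the following.

**(A2′)** The underlying undirected graph of $G$ is 3-connected. After any one edge is deleted, each neuron still reaches every other within $D$ steps.

**Theorem 2.** *Assume (A1), (A2′), (A3) and $\Lambda\ge K^D\log n$. For every initial history, a polynomial-time algorithm that is given $(u^t,x_1^t)_{t\in[n]}$ recovers $G$, up to isomorphism and reversal of all edges, with probability at least $1-1/n$.*

### D. Necessity of Long Lags

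**Theorem 3.** *There is $\beta>0$ and, for infinitely many $N$, a family $\mathcal F$ of simple digraphs with in-degrees at most 5 that satisfy (A2) with $D=O(\log N)$, such that the following holds. Give all edges weight $\beta$ and all neurons bias 0. Let $p\le N^{1/5}$, and fix any lag in $[p]$ for each ordered pair of neurons. Draw $G$ uniformly from $\mathcal F$, and record neuron 1 from rest for any number $n$ of steps with*

$$\log n\le\frac{\log^2N}{50\log(p\log N)}. \tag{4}$$

*Then every estimator returns a graph isomorphic to $G$ with probability $o(1)$, uniformly over the lags.*

## IV. Proof of Theorem 1

Put $\kappa=\min\{f(-B),\theta_{\min}f'(B)\}$. Every conditional firing probability lies in $[\kappa,1-\kappa]$. Switching one parent from 0 to 1 moves it by at least $\kappa$, in the direction given by the sign of the weight. The next two propositions are proved in Sections V and VI. All times in them are at most $n$.

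**Proposition 1 (No Cancellation).** *Assume (A1) and (A3).*

*(a) For any fixed history, $\sigma(W)\,a(z,W)\ge\kappa^r$.*

*(b) For any fixed history, $x_1^t$ and $x_1^{t'}$ are independent if their cones are disjoint. Otherwise $|\mathrm{Cov}(x_1^t,x_1^{t'})|\ge\kappa^{2r+2}$.*

*(c) Start from rest. If none of $t_1,\dots,t_j\ge1$ lies in $\mathcal L$, then $(x_1^{t_i})_i$ and $(x_1^{t_i+1})_i$ have the same law. If $t=\ell(W)\ge1$, then $\sigma(W)(\mathbb Ex_1^{t+1}-\mathbb Ex_1^t)\ge\kappa^{r+1}$.*

**Proposition 2 (Independent Views).** *Assume (A1) and (A3), and start from rest. Let $z=(v,t)$ be live, and let $W_1,W_2,W_3$ be pairwise edge-disjoint routes from $v$. Suppose that $t\le2p/3$, or that $t\le4p/3$ and the routes are simple. Then the views $Y_j=Y(z,W_j)$ are conditionally independent given $x_z$, and*

$$\mathbb E[Y_j\mid x_z=1]-\mathbb E[Y_j\mid x_z=0]=a(z,W_j).$$

*If $z'$ is a live parent of $z$ through the edge $e$, then*

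$$a(z',eW_j)=a_e\,a(z,W_j),\quad\text{where } a_e=\mathbb E[x_z\mid x_{z'}=1]-\mathbb E[x_z\mid x_{z'}=0]. \tag{5}$$

Set $b=\lfloor\Lambda/200\rfloor$ and $\zeta=\kappa^{C_1r}\xi$, where $C_1=C_1(s,B,\theta_{\min})$ is large. Applying (A3) to a one-edge route gives $\Lambda\le p$.

**Lemma 2.** *If $K$ is large enough, then with probability at least $1-1/n$ every average (2) with $0\le t_i\le n-b$ is within $\zeta$ of its mean.*

*Proof:* Each summand depends on at most $3M$ noise variables, and each noise variable affects at most $3M$ summands. The squared bounded-difference constants of the average thus sum to at most $9M^2/b$. By McDiarmid's inequality [19], a deviation of $\zeta$ has probability at most $2\exp(-2b\zeta^2/(9M^2))$. Use (3) and a union bound over at most $3n^3$ averages. ∎

We work on this event. Call $t$ *quiet* if the open interval $(t,t+b)$ misses $\mathcal L$. If all $t_i$ are quiet, Proposition 1(c) shows that (2) is within $\zeta$ of $\mathbb E\prod_ix_1^{t_i+1}$. By (A3), distinct elements of $\mathcal L\cap[0,n]$ are at least $\Lambda$ apart, and each determines the vector $[W]$ and the starting neuron of its routes.

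*Step 1: Route lengths.* Flag $t\in[b,n-b]$ if $|\widehat m(t)-\widehat m(t-b)|\ge\kappa^{r+1}/2$. By Proposition 1(c), every element of $\mathcal L$ in this range is flagged. Every flagged time is within $b$ of some $\lambda=\ell(W)>0$, and the sign of the difference there is $\sigma(W)$.

Group the flagged times that are within $2b$ of each other, and choose one time $\tilde\lambda$ from each group. Add $\tilde0=0$, and keep those with $\tilde\lambda\le8Dp$. We now know every $\lambda\in\mathcal L\cap[0,7Dp]$ to within $b$, together with its sign.

*Step 2: Neurons.* Take two retained elements $\lambda=\ell(W)$ and $\lambda'=\ell(W')$. Put $t=\tilde\lambda+3b$, and let $\tau$ range over the integers within $2b$ of $\tilde\lambda'-\tilde\lambda$. Then $t\in[\lambda,\lambda+4b]$ and $t+\tau\in[\lambda',\lambda'+6b]$ are quiet. By Proposition 1(b), thresholding

$$|\widehat m(t,t+\tau)-\widehat m(t)\widehat m(t+\tau)|$$

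at $\kappa^{2r+2}/2$ decides whether $\mathcal C(t+1)$ meets $\mathcal C(t+\tau+1)$.

If $W$ and $W'$ both start at $v$ and $\tau=\lambda'-\lambda$, the cones share the live site $(v,t+1-\lambda)$. Conversely, if they meet, then $\tau=\ell(Q')-\ell(Q)$ for routes $Q,Q'$ with a common start. Since $|\tau-(\lambda'-\lambda)|\le4b<\Lambda$, (A3) gives $[Q']-[Q]=[W']-[W]$. Hence $\tau=\lambda'-\lambda$, and comparing net outflows shows that $W$ and $W'$ have the same start.

The test therefore sorts the retained elements into one class per neuron, and gives exact differences within each class. By (A2), no neuron is missed. Anchor each class at one of its estimates $\tilde\lambda$, using $\tilde0$ for neuron 1. This yields sets $\widehat{\mathcal L}_v$, equal to the retained part of $\mathcal L_v$ shifted by some $\phi_v$, where $|\phi_v|\le b$ and $\phi_1=0$.

*Step 3: Edges.* For $y\ne v$ and an integer $d\in[p/2,7p/6]$, declare an edge $y\to v$ with lag $d$ if

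$$\big(\widehat{\mathcal L}_v\cap[0,(D+1)p]\big)+d\subseteq\widehat{\mathcal L}_y. \tag{6}$$

A true edge $e$ passes with $d=\ell_e+\phi_y-\phi_v$, because it can be prepended to any route from $v$.

Conversely, suppose that (6) holds, and take two edge-disjoint routes $P_1,P_2$ from $v$ as in (A2). There are routes $Q_1,Q_2$ from $y$ with $\ell(Q_j)-\ell(P_j)=d-\phi_y+\phi_v$. By (A3),

$$X:=[Q_1]-[P_1]=[Q_2]-[P_2].$$

Every edge is missed by $P_1$ or by $P_2$, so $X\ge0$. Since $0<\ell(X)<4p/3$, the vector $X$ is a single edge. Its net outflow shows that it goes from $y$ to $v$. This proves parts 1 and 3.

For the weights we need compatible routes from the two ends of an edge.

**Lemma 3.** *Let $e:y\to v$, and let $P_1,P_2,P_3$ be routes from $v$ as in (A2). There are an index $j$ and routes $Q_1,Q_2$ from $y$, each with at most $5D$ edges, such that $eP_j,Q_1,Q_2$ are pairwise edge-disjoint.*

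*Proof:* Two of the routes from $y$ in (A2) avoid $e$. Let $H$ be their union with the $P_j$. It has at most $5D$ edges, and it omits $e$ because a simple route from $v$ never enters $v$. Give color $j$ to the edges of $P_j$ and color 0 to the rest.

Among pairs of edge-disjoint routes from $y$ in $H$ without repeated edges, choose $Q_1,Q_2$ with the fewest maximal monochromatic segments in total. Suppose that every $P_j$ shares an edge with $Q_1\cup Q_2$, and let $g_j$ be the last such edge along $P_j$. Two of these, say $g_j$ and later $g_{j'}$, lie on the same $Q_i$. Replace the part of $Q_i$ after $g_j$ by the part of $P_j$ after $g_j$. The new pair is admissible and has fewer segments, a contradiction. ∎

*Step 4: Weights.* For each edge $e:y\to v$, find such routes in the recovered graph by exhaustive search, numbered so that $j=1$. Choose an integer $\hat t\in[p+b,p+\Lambda/4]$ for which the five times

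$$\hat t+\widehat\ell(P_j)\quad(j=1,2,3),\qquad\hat t-\widehat\ell_e+\widehat\ell(Q_j)\quad(j=1,2) \tag{7}$$

are more than $2b$ from every $\tilde\lambda$. Each of the five excludes at most $4b+1$ of at least $49b$ candidates, so $\hat t$ exists. The times (7) are then quiet.

Let $t=\hat t+\phi_v+1\in(p,4p/3]$, $z=(v,t)$ and $z'=(y,t-\ell_e)$. The averages at the times (7) estimate the moments, up to order three, of two triples. These are the views of $z$ along $P_1,P_2,P_3$ and the views of $z'$ along $eP_1,Q_1,Q_2$. Proposition 2 applies to both.

For either triple, let $\mu$ be the mean of the viewed site and let $a_1,a_2,a_3$ be the effects. By conditional independence, the mixed central moments of the views are

$$C_{ij}=a_ia_j\mu(1-\mu),\qquad C_{123}=a_1a_2a_3\mu(1-\mu)(1-2\mu).$$

Consequently,

$$a_1^2=\frac{C_{123}^2+4C_{12}C_{13}C_{23}}{C_{23}^2},\qquad1-2\mu=\frac{C_{123}}{a_1C_{23}}. \tag{8}$$

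The sign of $a_1$ is known from Step 1 and Proposition 1(a). Since $|a_j|\ge\kappa^r$ and $\mu\in[\kappa,1-\kappa]$, equations (8) and (5) give $\mathbb Ex_z$, $\mathbb Ex_{z'}$ and $a_e$ with error $\kappa^{-O(r)}\zeta$.

The parents of $z$ are live and have no live parents. They are therefore independent, with means $f(\nu_y)$, and the three quantities just estimated do not depend on $t\in(p,4p/3]$. Let $\chi$ be the vector consisting of 1 and the parent values. We have estimated the law of $\chi$, and also $\mathbb E[x_z\chi]$, because $\mathrm{Cov}(x_z,x_{z'})=a_e\mathrm{Var}(x_{z'})$.

The bias and incoming weights of $v$ minimize

$$\vartheta\mapsto\mathbb E\log\big(1+\exp\langle\vartheta,\chi\rangle\big)-\langle\vartheta,\mathbb E[x_z\chi]\rangle,\qquad\|\vartheta\|_1\le B.$$

This function is strongly convex, with a modulus depending only on $s$ and $B$. Inserting the estimates perturbs its gradient uniformly by $\kappa^{-O(r)}\zeta$, and moves the minimizer by at most a constant times that amount. This is below $\xi/2$ for large $C_1$. A neuron without parents has an outgoing edge, which already supplied $f(\nu_v)$. Part 2 follows.

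Finally, $N\le M\le n$, the searches range over boundedly many routes at a time, and each convex program has dimension at most $s+1$. The running time is polynomial in $n$. ∎

## V. Absence of Cancellation: Proof of Proposition 1

All paths from a site $z\in\mathcal C(t)$ to $(1,t)$ have the same total lag. By (A3) they have the same edge counts, and hence a common sign $\sigma_t(z)$. If $z'$ is a live parent of $z$ through $e$, then $\sigma_t(z')=\mathrm{sgn}(\theta_e)\sigma_t(z)$.

Replace $x_z$ by $1-x_z$ wherever $\sigma_t(z)=-1$. In the new variables, each firing probability increases by at least $\kappa$ when any live parent is switched on. Realize the new variables by thresholding independent uniform noise, as in Section II-B.

*(a)* Run two copies with the same noise, forcing the new variable at $z$ to be 1 in the first copy and 0 in the second. By induction on time, the first copy dominates the second. Follow the path given by $W$. If the copies differ at one of its sites, their thresholds at the next site differ by at least $\kappa$, and the noise there is independent of the past. So they differ at the end with probability at least $\kappa^r$. Undoing the change of variables gives (a).

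*(b)* Disjoint cones involve disjoint noise. Suppose that the cones meet. Each common site gives routes $W,W'$ with $\ell(W)-\ell(W')=t-t'$. By (A3), the vector $[W]-[W']$ is the same for all common sites, and so is $\sigma(W)\sigma(W')$. After multiplying $\sigma_{t'}$ by this constant, the two changes of variables agree on the intersection. Each cone contains the live parents of its sites, so the whole union becomes monotone.

The two outputs $Y,Y'$ are now nonincreasing functions of independent noise. By Harris's inequality [20], such functions have nonnegative covariance. Apply this conditionally on $\omega_z$, for a common site $z$. With $g(\omega)=\mathbb E[Y\mid\omega_z=\omega]$ and $\bar g(\omega)=\mathbb E[Y'\mid\omega_z=\omega]$, we obtain

$$\mathrm{Cov}(Y,Y')\ge\iint_{\omega<\omega'}\big(g(\omega)-g(\omega')\big)\big(\bar g(\omega)-\bar g(\omega')\big)\,d\omega\,d\omega'.$$

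The integrand is nonnegative. A value $\omega\le\kappa$ forces the variable at $z$ to be 1, and $\omega'>1-\kappa$ forces it to be 0. On this region, of area $\kappa^2$, the integrand is at least $\kappa^{2r}$ by (a).

*(c)* Forcing every site at time 1 to zero delays the process by one step. The cone $\mathcal C(t+1)$ contains a site at time 1 exactly when $t\in\mathcal L$, which proves the first claim. If $t=\ell(W)$ and $W$ starts at $v$, then (A3) shows that $z=(v,1)$ is the only such site. It has no live parents, so

$$\mathbb Ex_1^{t+1}-\mathbb Ex_1^t=f(\nu_v)\,a(z,W).$$

Now apply (a). ∎

## VI. Conditional Independence: Proof of Proposition 2

Let $(w,t')$ lie in the cones of both $Y_i$ and $Y_j$, where $i\ne j$. Then there are routes $W_i',W_j'$ from $w$ with

$$\ell(W_i')-\ell(W_i)=\ell(W_j')-\ell(W_j)=t-t'<4p/3.$$

By (A3), $X=[W_i']-[W_i]=[W_j']-[W_j]$, and edge-disjointness gives $X\ge0$. So $X$ is zero or a single edge. There are no self-loops, so such an edge goes from $w$ to $v$. Hence two of the cones meet exactly in the set $A$ consisting of $z$ and its live parents. The parents have no live parents of their own, so $x_z$ is a function of the noise in $A$.

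If $t\le2p/3$, then $A=\{z\}$. Otherwise the routes are simple, and we claim that every path from a live parent $z'$ to the site of $Y_j$ passes through $z$. Let $e:w\to v$ be the edge from $z'$ to $z$. By (A3), the path uses exactly the edges of $W_j$ together with $e$. If it began with an edge of the simple route $W_j$, it would have to follow $W_j$ to neuron 1 and could never return to $w$ to use $e$. So it begins with $e$, which proves the claim.

In both cases, $Y_j$ is a function of $x_z$ and of the noise in its cone outside $A$. These three sets of noise variables are disjoint from each other and from $A$. This gives conditional independence, and shows that conditioning on $x_z$ has the same effect on $Y_j$ as forcing it. It also shows that $\mathbb E[Y_j\mid x_z,x_{z'}]$ is an affine function of $x_z$ alone, with slope $a(z,W_j)$. Since $z'$ has no live parents, (5) follows. ∎

## VII. Reconstruction From Echoes: Proof of Theorem 2

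Treat $u^t$ as an extra parent of $(1,t)$. If $\tau\notin\mathcal L_1$, then $\mathbb E[(2u^t-1)x_1^{t+\tau}]=0$. If $\tau=\ell(W)\in\mathcal L_1$, the proof of Proposition 1(a) shows that this mean has sign $\sigma(W)$ and size at least $\kappa^{r+1}/2$, for every $t\in[b]$. Averaging over $t\in[b]$ and arguing as in Lemma 2 recovers $\mathcal L_1\cap[0,13Dp]$ exactly. The remaining steps are deterministic.

By Euler's theorem, a nonzero integer vector counts the edges of a closed walk at 1 exactly when it is a nonnegative circulation whose support is connected and touches neuron 1.

*Edges.* Let $\mathcal A=\mathcal L_1\cap[0,3Dp]$. Let $S(e)\subseteq\mathcal A$ be the set of lags of walks that use $e$. By (A2′), for any $e'\ne e$ some closed walk at 1 with at most $2D+1$ edges uses $e$ and avoids $e'$. Thus no $S(e)$ contains another.

By (A3), each $\delta\in\mathcal A-\mathcal A$ corresponds to a unique difference $X$ of two walk vectors. Put

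$$S_\delta=\{\lambda\in\mathcal A:\lambda+\delta\in\mathcal L_1\}.$$

Call $\delta$ *exhaustible* if $\lambda+2\delta\notin\mathcal L_1$ for some $\lambda\in S_\delta$.

If $\ell(W)\in S_\delta$, then $[W]+X$ is a walk vector by (A3). If also $X\ge0$, then $[W]+2X$ has the same support and is a walk vector too. So an exhaustible $\delta$ has $X_e<0$ for some $e$, and then $S_\delta\subseteq S(e)$.

Conversely, given $e$, choose a closed walk $W_e$ at 1 with at most $2D+1$ edges that uses $e$ once. Form $W_e'$ by replacing $e$ with a detour of at most $D$ edges. For $\delta=\ell(W_e')-\ell(W_e)$ we have $S_\delta=S(e)$, because the detour can replace $e$ in any walk. This $\delta$ is exhaustible, since $W_e'$ avoids $e$.

Hence the maximal sets among the exhaustible $S_\delta$ are exactly the sets $S(e)$, one for each edge.

*Multiplicities.* Take an exhaustible $\delta$ with $S_\delta=S(e)$. By incomparability, $e$ is the only negative coordinate of $X$. Since $\ell(W_e)\in S_\delta$, we have $X_e=-1$. For $\ell(W)\in\mathcal A$ and $1\le j\le3$,

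$$\ell(W)+j\delta\in\mathcal L_1\iff[W]_e\ge j.$$

The forward implication follows from (A3). For the converse, $[W]+jX$ is a nonnegative circulation with the same support as $[W]+X$, except possibly for $e$. Since $e$ lies on a cycle of any such support that contains it, its removal preserves connectivity. We can therefore compute every vector $[W]$ with $\ell(W)\in\mathcal A$ and entries at most 2.

*Incidences.* These vectors span the space of circulations. To see this, let $A_v$ and $B_v$ be the edge-count vectors of shortest paths from 1 to $v$ and from $v$ to 1. Our vectors include $A_v+B_v$, and $A_y+[e]+B_v$ for each $e:y\to v$. For any circulation $X$, the sum $\sum_eX_e(A_y+[e]+B_v)$ differs from $X$ by a combination of the $A_v+B_v$.

The circulation space determines the cycle matroid of $G$. A graph realizing a graphic matroid can be found in polynomial time [21]. By Whitney's theorem [22], a loopless 3-connected graph is determined by its cycle matroid, among graphs without isolated vertices. The circulation space also gives the signed vector of each cycle up to sign. Any two edges lie on a common cycle, so the orientation is determined up to global reversal. ∎

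## VIII. Short Lags: Proof of Theorem 3

We show that, up to a small error, the law of the recording is described by too few numbers to encode the graph.

*The family.* For infinitely many $N$ there are 6-regular graphs with girth $\Omega(\log N)$ and second eigenvalue at most $2\sqrt5$ [23]. A set $S$ with $|S|\le N/2$ then has at least $0.76|S|$ boundary edges. It also has at least six, since small sets induce forests. An Eulerian orientation $G_0$ halves every cut, so Lemma 1 applies to it.

Choose $h=\lfloor c\log N\rfloor$ with $c>0$ so small that the undirected ball $U$ of radius $2h$ about neuron 1 induces a tree and has $|U|\le\sqrt N$. Form $\mathcal F$ by giving each neuron outside $U$ two new parents outside $U$, in all possible ways. Then $|\mathcal F|=N^{(2-o(1))N}$.

*Truncation.* Put $q=5\beta/4$, and call a live site *open* if $\omega_z\in(1/2,1/2+q]$. The value of any other site does not depend on its parents. Define $x_z^{(0)}=0$, and obtain $x_z^{(j)}$ by applying the update rule at $z$ to the values $x^{(j-1)}$ of its parents. Sites that are not live keep the value 0. Unless a directed path of $j$ open sites ends at $z$, all $x_z^{(j')}$ with $j'\ge j$ equal $x_z$. Such a path has probability at most $(5q)^j$.

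Let $J=\lceil\log^2N\rceil$, $R=pJ\le N^{1/4}$ and $Y_t=x^{(J)}_{(1,t)}$. For small $\beta$, the recording equals $(Y_t)_{t\in[n]}$ with probability $1-o(1)$, so we may work with $Y$. The variable $Y_t$ depends only on the noise at times in $(t-R,t]$. Also put $Y_t^0=x^{(h)}_{(1,t)}$. Its mean $\mu_t\in[1/2,3/4]$ is the same throughout $\mathcal F$.

*Moments.* We claim that for every $S\subseteq[n]$,

$$c_S:=\mathbb E\prod_{t\in S}(Y_t-\mu_t)\quad\text{satisfies}\quad|c_S|\le(2/N)^{|S|}. \tag{9}$$

Because $U$ induces a tree, the sites of its neurons split into disjoint copies $U_t\ni(1,t)$ of that tree. Let $V_t\subset U_t$ consist of the sites within $h-1$ backward steps of $(1,t)$. Their noise determines $Y_t^0$. Let $\mathcal E_t$ be the event that $U_t$ contains a directed path of $h$ open sites. These events are independent, and $\mathbb P(\mathcal E_t)\le\sqrt N(5q)^h\le1/N$ for small $\beta$.

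Write $Y_t-\mu_t=(Y_t^0-\mu_t)+(Y_t-Y_t^0)$ and expand the product into $2^{|S|}$ terms. A factor of the second kind vanishes outside $\mathcal E_t$.

For a factor of the first kind, note that the noise in $V_t$ can affect $Y_{t'}$, $t'\ne t$, only through an open path leaving $V_t$. The first $h$ sites of that path lie in $U_t\setminus V_t$. If no such path exists, integrating over the noise in $V_t$ makes the term vanish. If one exists, $\mathcal E_t$ occurs. Each term is therefore at most $\mathbb P(\bigcap_{t\in S}\mathcal E_t)$ in absolute value, which proves (9).

*Likelihoods.* The density of $(Y_1,\dots,Y_t)$ at a point $y$, relative to independent Bernoulli variables with means $\mu_j$, is

$$Z_t=\sum_{S\subseteq[t]}w_S,\qquad w_S=c_S\prod_{j\in S}\frac{y_j-\mu_j}{\mu_j(1-\mu_j)},\qquad|w_S|\le(8/N)^{|S|}.$$

Call $S$ a *run* if its consecutive gaps are at most $R$. At most $R^{j-1}$ runs of size $j$ end at a given time, and $w_S$ factorizes across larger gaps. Set $Z_t=1$ for $t\le0$, and $\pi_t=Z_t/Z_{t-1}$. Splitting off the last run gives

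$$\pi_t=1+\sum_{\text{runs }S\text{ ending at }t}w_S\prod_{j=\min S-R}^{t-1}\pi_j^{-1}. \tag{10}$$

Each product has at most $|S|R$ factors. By induction, $|\log\pi_t|\le1/R$ for large $N$: the products are then at most $3^{|S|}$, so $|\pi_t-1|\le R^{-1}\sum_{j\ge1}(24R/N)^j=o(1/R)$.

Compare two networks in $\mathcal F$, marking the second by primes, and let $\varepsilon=\max_t|\log\pi_t-\log\pi_t'|$. Equation (10) gives

$$\varepsilon\le2\max_t\sum_{\text{runs }S\text{ ending at }t}3^{|S|}|w_S-w_S'|+2\varepsilon\sum_{j\ge1}j(24R/N)^j. \tag{11}$$

The last term is at most $\varepsilon/2$. Let $k=\lceil2\log n/\log N\rceil+2$. Runs with more than $k$ elements contribute at most $N^{-k/2}\le1/(nN)$ to the first sum.

*Counting.* For a run $S$, the number $c_S$ depends only on the gaps of $S$ and on $\min\{\min S,R\}$. Runs of size at most $k$ thus involve at most $kR^k$ numbers. Group the networks according to the intervals of length $1/(nNk(12R)^k)$ in which these numbers fall. Within a group, (11) gives $\varepsilon\le8/(nN)$, so all likelihood ratios are at most 2.

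Since $R\le N^{1/4}$ and $R\le(p\log N)^3$, condition (4) gives $R^k\le N^{3/4+6/50}=N^{0.87}$. Each interval is specified by polylogarithmically many bits, so there are at most $2^N$ groups.

An output of the estimator is isomorphic to at most $N!$ members of $\mathcal F$. Comparing each network with a fixed member of its group shows that the success probabilities within a group sum to at most $2\cdot N!$. The average success probability is at most $2^{N+1}N!/|\mathcal F|=o(1)$. ∎

## IX. Discussion

One spike train is enough to learn a recurrent Bernoulli AR network in polynomial time, at any constant coupling strength, when the network is well connected to the recorded neuron and its lags are long and diverse. By Theorem 3, the lags must be polynomially long.

Our exponents are large, and the model treats delays as exact, so the algorithms establish what is possible and are not yet practical. Three questions remain open. The first is whether $p=N^{\epsilon}$ suffices for every $\epsilon>0$, with a recording length that matches (4). The second is whether the weights can be recovered from a passive stationary recording, since Theorem 1 uses the transient from rest and Theorem 2 recovers only the graph. The third is whether the results extend to self-history terms, and to the smooth filter dictionaries of [1] in place of isolated lags.
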